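# The cost of solving split variational inequality problems with and without co-coerciveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split variational inequality problems can be solved without co-coerciveness, and we determine what this costs. Accuracy is measured by the restricted dual gap functions and the distances to the two feasible sets. Cost is the worst-case number of operator evaluations over Hilbert spaces of all dimensions. The optimal cost of accuracy $\varepsilon$ has order $\varepsilon^{-3/2}$ for a co-coercive operator, $\varepsilon^{-2}$ for a monotone Lipschitz operator, and $\varepsilon^{-4/(1+\nu)}$ for a monotone $\nu$-Hölder operator, $0\le\nu\le1$. These are cases of one formula. Given bounds on the problem constants, an explicit method attains the optimal order for both operators at once, even when their classes differ. Its outputs converge strongly to the minimum-norm solution as $\varepsilon\to0$. The lower bounds hold for all randomized algorithms, even when the second problem is one known linear equation.

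**Mathematics Subject Classification.** 47H05, 47J20, 49J40, 65K15, 68Q25.

**Keywords.** Split variational inequality problems, co-coercive operator, Hölder continuity, oracle complexity, strong convergence.

## 1. Introduction

Let $A$ be an operator on a real Hilbert space $H_1$, and let $C\subset H_1$ be nonempty, closed and convex. The Variational Inequality Problem (VIP) asks for a point of
$$VI(A,C):=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1.1}$$
Suppose that a second pair $(f,Q)$ is given in a Hilbert space $H_2$, together with a bounded linear operator $T:H_1\to H_2$. The Split Variational Inequality Problem (SVIP) of Censor, Gibali and Reich [3] asks for a point of
$$\Gamma:=\{x\in VI(A,C):Tx\in VI(f,Q)\}.\tag{1.2}$$
When both operators vanish, this is the split feasibility problem [2]. The iteration
$$x_{n+1}=P_C(I-\lambda A)\big(x_n+\tau T^*(P_Q(I-\lambda f)-I)Tx_n\big)\tag{1.3}$$
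was studied in [3] for co-coercive $A$ and $f$. Tian and Jiang [21] allowed $A$ to be merely monotone and Lipschitz continuous. Pham et al. [16] and Izuchukwu, Mebawondu and Mewomo [6] obtained strong convergence with this weaker assumption on both operators. The method of [6] finds the minimum-norm solution with one projection onto each feasible set per iteration. Later work added inertial terms and admitted non-Lipschitz operators (see, for example, [15]).

These theorems show that co-coerciveness is unnecessary for convergence. They leave open whether the problem becomes harder without it. For a single VIP, the extragradient method [7] reaches dual gap $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations of a monotone Lipschitz operator [8], and with $O(\varepsilon^{-2/(1+\nu)})$ evaluations of a $\nu$-Hölder one [20]. See [4,14] for related lower bounds. For the Lipschitz SVIP, the usual Fejér estimates give $O(\varepsilon^{-2})$, an order also known for bilevel variational inequalities [17]. We know of no published matching lower bound for the SVIP, nor of a better order under co-coerciveness.

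Our aim is to determine these orders exactly. We consider monotone operators satisfying
$$\|Ax-Ay\|\le\|x-y\|^{\nu},\qquad \|Ax-Ay\|\le\langle Ax-Ay,x-y\rangle^{\theta}$$
on a bounded region, where $0\le\nu\le1$ and $0\le\theta\le\nu/(1+\nu)$. The value $\theta=1/2$ is co-coerciveness, while $\theta=0$ is only a normalization. For the gap-based error (2.2), we prove that the optimal dimension-free number of evaluations is
$$\Theta(\varepsilon^{-\kappa}),\qquad \kappa=\kappa(\nu,\theta):=\frac{4-2\theta}{1+\nu}.\tag{1.4}$$
The upper bound is Theorem 4.3 and the lower bound is Theorem 5.4. The main cases are as follows; the VIP column is included for comparison (Remark 5.5).

| Operator | One VIP | SVIP |
|---|---|---|
| co-coercive | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| monotone and Lipschitz | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| monotone and $\nu$-Hölder | $\varepsilon^{-2/(1+\nu)}$ | $\varepsilon^{-4/(1+\nu)}$ |
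| monotone, continuous and bounded | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |

Thus co-coerciveness changes the exponent for the SVIP, although it does not for one VIP. Without it, splitting squares the cost. No inertial term, stepsize rule or randomization can improve these worst-case orders.

The squaring disappears when both operators come from convex–concave functions on bounded product sets (Proposition 4.4). Shugart and Altschuler [18] showed that unconstrained quadratic min-max problems are strictly easier than the corresponding VIPs. For split problems, even the exponents differ.

## 2. Preliminaries

An operator $F$ on a closed convex subset $K$ of a real Hilbert space is called

- *monotone*, if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in K$;
- *co-coercive*, if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for some $\beta>0$ and all $x,y\in K$.

We write $P_K$ for the metric projection, $d(\cdot,K)$ for the distance to $K$, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Throughout, $0\le\nu\le1$, $0\le\theta\le\nu/(1+\nu)$ and $0^0=1$.

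We say that $F$ has *type $(\nu,\theta)$ on $K$* if it is continuous and monotone on $K$ and, for all $x,y\in K\cap\mathbb B_2$,
$$\|Fx\|\le1,\qquad\|Fx-Fy\|\le\|x-y\|^\nu,\qquad\|Fx-Fy\|\le\langle Fx-Fy,x-y\rangle^\theta.\tag{2.1}$$
After multiplication by a positive constant, a monotone $\nu$-Hölder operator has type $(\nu,0)$ and a co-coercive operator has type $(1,\frac12)$. The range of $\theta$ is natural, because the last inequality already implies Hölder continuity with exponent $\theta/(1-\theta)$.

The *restricted dual gap function* [12] is
$$G_F(x):=\sup_{y\in K\cap\mathbb B_2}\langle Fy,x-y\rangle .$$
By (2.1), it is convex and $1$-Lipschitz on the whole space. For the SVIP, put
$$\operatorname{Err}(x):=\max\{G_A(x),\ G_f(Tx),\ d(x,C),\ d(Tx,Q)\}.\tag{2.2}$$
An *$\varepsilon$-solution* is a point $x\in\mathbb B_2$ with $\operatorname{Err}(x)\le\varepsilon$.

We use Minty's lemma (see [6, Lemma 2.2]): for continuous monotone $F$, a point $x\in K$ belongs to $VI(F,K)$ if and only if $\langle Fy,y-x\rangle\ge0$ for all $y\in K$. In particular, $VI(F,K)$ is closed and convex.

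**Lemma 2.1** (cf. [12]). *Let $F$ be continuous and monotone on $K$, and suppose that $VI(F,K)$ meets $\mathbb B_1$. If $x\in K\cap\mathbb B_2$ and $G_F(x)\le0$, then $x\in VI(F,K)$.*

*Proof.* By Minty's lemma, $x$ minimizes $\langle Fx,\cdot\rangle$ over $K\cap\mathbb B_2$. A point $q\in VI(F,K)\cap\mathbb B_1$ satisfies $\langle Fx,q-x\rangle\le0$, so it is also a minimizer. Since $q$ is interior to $\mathbb B_2$, this minimum is the minimum over $K$. □

The next two estimates are standard.

**Lemma 2.2** (cf. [8,20]). *Let $0<b\le1$, $h=b^{1-\nu}/2$, $w_0\in K$, and*
$$u_i=P_K(w_i-hFw_i),\quad w_{i+1}=P_K(w_i-hFu_i),\quad \sigma_k=\tfrac34\sum_{i<k}\|u_i-w_i\|^2.\tag{2.3}$$
*If $\|Fu_i-Fw_i\|\le\|u_i-w_i\|^\nu$ for $i<k$, then for all $y\in K$,*
$$2h\sum_{i<k}\langle Fu_i,u_i-y\rangle+\sigma_k\le\|w_0-y\|^2-\|w_k-y\|^2+\frac{kb^2}4.\tag{2.4}$$

*Proof.* The characterization of $P_K$ gives
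$$\begin{aligned}2h\langle Fu_i,w_{i+1}-y\rangle&\le\|w_i-y\|^2-\|w_{i+1}-y\|^2-\|w_{i+1}-w_i\|^2,\\ 2h\langle Fw_i,u_i-w_{i+1}\rangle&\le\|w_{i+1}-w_i\|^2-\|u_i-w_{i+1}\|^2-\|u_i-w_i\|^2.\end{aligned}$$
Adding and using Young's inequality, we obtain
$$2h\langle Fu_i,u_i-y\rangle\le\|w_i-y\|^2-\|w_{i+1}-y\|^2-\|u_i-w_i\|^2+h^2\|Fu_i-Fw_i\|^2.$$
Now use $h^2t^{2\nu}\le(b^2+t^2)/4$ for $t\ge0$, and sum over $i$. □

**Lemma 2.3** (Nesterov's method [11]). *Let $\varphi\ge0$ be convex with a $4$-Lipschitz gradient. Put $x_0=v_0=z$, $\alpha_i=2/(i+2)$, and*
$$y_i=(1-\alpha_i)x_i+\alpha_iv_i,\quad v_{i+1}=v_i-\frac{\nabla\varphi(y_i)}{4\alpha_i},\quad x_{i+1}=(1-\alpha_i)x_i+\alpha_iv_{i+1}.\tag{2.5}$$
*If $\varphi(q)=0$, then $\|v_k-q\|^2+k^2\varphi(x_k)/8\le\|z-q\|^2$ for every $k$.*

*Proof.* The descent inequality at $y_i$ and convexity give
$$\begin{aligned}\varphi(x_{i+1})&\le(1-\alpha_i)\varphi(x_i)+\alpha_i\langle\nabla\varphi(y_i),v_{i+1}-q\rangle+2\alpha_i^2\|v_{i+1}-v_i\|^2\\&=(1-\alpha_i)\varphi(x_i)+2\alpha_i^2\big(\|v_i-q\|^2-\|v_{i+1}-q\|^2\big).\end{aligned}$$
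Multiply by $(i+2)^2/8$ and sum, using $i(i+2)\le(i+1)^2$. □

**Lemma 2.4.** *Let $\sigma\ge0$, $\rho>0$ and $\|w-z\|^2+\sigma\ge\rho^2$. If $\|w-x\|^2+\sigma\le\|z-x\|^2+\rho^2/2$, then $\|x-z\|\ge\rho/4$.*

*Proof.* Put $R=(\|w-z\|^2+\sigma)^{1/2}\ge\rho$. Expanding the square gives
$$R^2/2\le R^2-\rho^2/2\le2\langle w-z,x-z\rangle\le2R\|x-z\|.\qquad\square$$

## 3. Proposed method

We work under the following normalization. If bounds are known for $\|T\|$, for the norm of a solution and for the constants of the operators, it is obtained by rescaling the spaces and the operators.

**Assumption 3.1.**

(a) The sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex.

(b) The operator $A$ has type $(\nu_1,\theta_1)$ on $C$, and $f$ has type $(\nu_2,\theta_2)$ on $Q$. We put $\kappa_j=\kappa(\nu_j,\theta_j)$.

(c) The operator $T$ is linear with $\|T\|\le1$, the set $\Gamma$ is nonempty, and $p:=P_\Gamma0$ satisfies $\|p\|\le1$.

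Fix $\varepsilon\in(0,\frac14]$. The operators are evaluated only in the following procedure, which returns a half-space or the whole space.

**Procedure 3.2.** $\operatorname{Test}(F,K,z)$, for $F$ of type $(\nu,\theta)$ on $K$. Set
$$\delta=\varepsilon^{1-\theta},\qquad b=(\varepsilon\delta)^{1/(1+\nu)},\qquad L=\lceil\delta^2/b^2\rceil,\qquad w_0=P_Kz.$$
Run (2.3) with $h=b^{1-\nu}/2$. At the first $k\in\{0,\dots,L\}$ for which $\|w_k-z\|^2+\sigma_k\ge\delta^2$, stop and return
$$E=\{x:\|w_k-x\|^2+\sigma_k\le\|z-x\|^2+\delta^2/2\}.\tag{3.1}$$
If there is no such $k$, return
$$E=\{x:\ell(x)\le0\},\qquad\ell(x):=\frac1L\sum_{i<L}\langle Fu_i,x-u_i\rangle.\tag{3.2}$$

For $c\in H_1$, let $W(c):=\{x:\langle c,x-c\rangle\ge0\}$.

**Algorithm 3.3.**

**Initialization:** Put $\delta_j=\varepsilon^{1-\theta_j}$ for $j=1,2$, and $\delta_0=\min\{\delta_1,\delta_2\}$. Set $M=\lceil4\delta_0/\varepsilon\rceil$, $z_0=c_1=c_2=0$, $E_1=\operatorname{Test}(A,C,0)$, $E_2=\operatorname{Test}(f,Q,0)$ and $n=0$.

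**Step 1.** Run (2.5) from $z_n$ for the function
$$\varphi(x)=\tfrac12\big[d(x,C)^2+d(x,E_1)^2+d(Tx,Q)^2+d(Tx,E_2)^2\big].$$
At the first $k\in\{1,\dots,M\}$ for which $\|v_k-z_n\|^2+k^2\varphi(x_k)/8\ge(\delta_0/16)^2$, set
$$D_n=\{x:\|v_k-x\|^2+k^2\varphi(x_k)/8\le\|z_n-x\|^2\}$$
and go to Step 2. If there is no such $k$, stop and output $x_\varepsilon:=x_M$.

**Step 2.** Compute $z_{n+1}=P_{\Omega_n}0$, where
$$\Omega_n=D_n\cap W(z_n)\cap W(c_1)\cap W(c_2).$$

**Step 3.** If $\|z_{n+1}-c_1\|>\delta_1/16$, set $c_1:=z_{n+1}$ and $E_1:=\operatorname{Test}(A,C,c_1)$. If $\|z_{n+1}-c_2\|>\delta_2/16$, set $c_2:=z_{n+1}$ and $E_2:=\operatorname{Test}(f,Q,Tc_2)$.

Increase $n$ by one and return to **Step 1**.

**Remark 3.4.**

- The method uses only $A$, $f$, $P_C$, $P_Q$, $T$, $T^*$ and vector operations. Step 2 is a projection onto at most four half-spaces, so it reduces to a quadratic program in four variables.
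- The half-spaces $W(c)$ go back to Haugazeau [5]; see also [19]. The function $\ell$ comes from an accuracy certificate in the sense of [9].
- The key point is that one test remains valid on a ball whose radius has order $\varepsilon^{1-\theta}$. Keeping $W(c_1)$ and $W(c_2)$ in Step 2 lets us count the exits from these balls separately for the two operators.

## 4. Convergence analysis

**Lemma 4.1.** *Let $F$ have type $(\nu,\theta)$ on $K$, and let $\|z\|\le1$. Procedure 3.2 uses at most $4\delta^2\varepsilon^{-\kappa(\nu,\theta)}$ evaluations of $F$. Its output $E$ contains $VI(F,K)$, and*
$$x\in E,\quad\|x-z\|<\delta/4\quad\Longrightarrow\quad G_F(x)\le16\varepsilon.\tag{4.1}$$

*Proof.* We have $\varepsilon\le\delta\le\frac12$, and hence $b\le\delta$. Thus $L\le2\delta^2/b^2$. Since $b^{-2}=\varepsilon^{-\kappa}$, the evaluation count follows.

Whenever step $i$ is performed, $w_i\in K$ and $\|w_i-z\|<\delta$. Therefore $\|u_i-w_i\|\le h\le\frac12$, and both points lie in $K\cap\mathbb B_2$. So Lemma 2.2 applies. For $y\in K$ we have $\|w_0-y\|\le\|z-y\|$, and we obtain
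$$2h\sum_{i<k}\langle Fu_i,u_i-y\rangle+\sigma_k\le\|z-y\|^2-\|w_k-y\|^2+\delta^2/2.\tag{4.2}$$
If $y\in VI(F,K)$, each inner product on the left is nonnegative. Hence $y\in E$, whether $E$ is given by (3.1) or by (3.2).

In case (3.1), Lemma 2.4 shows that no point satisfies the hypothesis of (4.1). Consider case (3.2), and let $y\in K\cap\mathbb B_2$. We have
$$\|z-y\|^2-\|w_L-y\|^2\le2\|z-y\|\,\|w_L-z\|\le6\delta,\qquad 2hL\ge\delta^2b^{-1-\nu}=\delta/\varepsilon .$$
Thus (4.2) gives $-\ell(y)\le7\varepsilon$.

Let $x$ be as in (4.1). Since the stopping condition never held,
$$\|x-u_i\|\le\|x-z\|+\|z-w_i\|+\|w_i-u_i\|\le\big(\tfrac14+1+\tfrac2{\sqrt3}\big)\delta\le3\delta .$$
Put $t_i=\langle Fy-Fu_i,y-u_i\rangle\ge0$. By (2.1),
$$\begin{aligned}\langle Fy,x-y\rangle&=\langle Fu_i,x-y\rangle+\langle Fy-Fu_i,x-u_i\rangle-t_i\\&\le\langle Fu_i,x-y\rangle+3\delta t_i^\theta-t_i .\end{aligned}$$
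For $\rho,t\ge0$ we have $\rho t^\theta-t\le\rho^{1/(1-\theta)}$, as is seen by comparing $t$ with $\rho^{1/(1-\theta)}$. Also, $(3\delta)^{1/(1-\theta)}\le9\varepsilon$. Averaging over $i$, we get
$$\langle Fy,x-y\rangle\le\ell(x)-\ell(y)+9\varepsilon\le16\varepsilon.\qquad\square$$

**Lemma 4.2.** *Under Assumption 3.1, Algorithm 3.3 is well defined and $\|z_n\|\le\|p\|$ for all $n$. Step 2 is performed at most $4096\,\delta_0^{-2}$ times. For $j=1,2$, the set $E_j$ is computed at most $257\,\delta_j^{-2}$ times.*

*Proof.* Suppose that $\Gamma\subset W(z_i)$ and $\|z_i\|\le\|p\|$ for $i\le n$, which is clear for $n=0$. The points $c_1,c_2$ are among these $z_i$. Hence Lemma 4.1 shows that $\varphi$ vanishes on $\Gamma$. The function $\varphi$ is convex, and
$$\nabla\varphi=(I-P_C)+(I-P_{E_1})+T^*(I-P_Q)T+T^*(I-P_{E_2})T$$
is $4$-Lipschitz. If Step 2 is reached, Lemma 2.3 gives $\Gamma\subset D_n$, and so $\Gamma\subset\Omega_n$. Therefore $z_{n+1}$ exists, $\|z_{n+1}\|\le\|p\|$, and $\Gamma\subset\Omega_n\subset W(z_{n+1})$. This completes the induction.

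For each $c\in\{z_n,c_1,c_2\}$ used in Step 2, the inclusion $z_{n+1}\in W(c)$ gives
$$\|z_{n+1}\|^2\ge\|c\|^2+\|z_{n+1}-c\|^2 .\tag{4.3}$$
By Lemma 2.4, $\|z_{n+1}-z_n\|\ge\delta_0/64$. Thus each Step 2 increases $\|z_n\|^2$ by at least $\delta_0^2/4096$. Likewise, each change of $c_j$ increases $\|c_j\|^2$ by more than $\delta_j^2/256$. All these squared norms lie in $[0,1]$, and the counts follow. □

We can now prove the upper bound in (1.4).

**Theorem 4.3.** *Let Assumption 3.1 hold and let $0<\varepsilon\le\frac14$.*

(i) *Algorithm 3.3 stops, and $x_\varepsilon$ is a $17\varepsilon$-solution.*

(ii) *It evaluates $A$ at most $1028\,\varepsilon^{-\kappa_1}$ times and $f$ at most $1028\,\varepsilon^{-\kappa_2}$ times. The total number of projections, applications of $T$ and $T^*$, and vector operations is $O(\varepsilon^{-\kappa_1}+\varepsilon^{-\kappa_2})$, with an absolute constant.*

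(iii) *As $\varepsilon\to0$, $x_\varepsilon$ converges strongly to the minimum-norm solution $p$.*

*Proof.* (i) The algorithm stops by Lemma 4.2. In the last Step 1, all $v_k$ are within $\delta_0/16$ of $z_n$, and $x_\varepsilon$ is a convex combination of them. Step 3 ensures that $\|z_n-c_j\|\le\delta_j/16$. Hence
$$\|x_\varepsilon\|\le\|p\|+\delta_0/16<2,\qquad\|x_\varepsilon-c_j\|\le\delta_j/8\quad(j=1,2).\tag{4.4}$$
Moreover, $2\varphi(x_\varepsilon)\le(\delta_0/(4M))^2\le(\varepsilon/16)^2$. So each of the four distances in $\varphi(x_\varepsilon)$ is at most $\varepsilon/16$. It follows that
$$\|P_{E_1}x_\varepsilon-c_1\|\le\delta_1/8+\varepsilon/16<\delta_1/4 .$$
By (4.1), $G_A(P_{E_1}x_\varepsilon)\le16\varepsilon$. Since $G_A$ is $1$-Lipschitz, $G_A(x_\varepsilon)\le17\varepsilon$. The same argument with $Tx_\varepsilon$, $Tc_2$ and $E_2$ gives $G_f(Tx_\varepsilon)\le17\varepsilon$.

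(ii) The evaluation counts are the products of the bounds in Lemmas 4.1 and 4.2. The other work in the tests has the same order. The remaining work is $O(M\delta_0^{-2})=O((\varepsilon\delta_0)^{-1})$, and $(\varepsilon\delta_j)^{-1}=\varepsilon^{-(2-\theta_j)}\le\varepsilon^{-\kappa_j}$.

(iii) Let $\varepsilon_k\to0$ and $x_{\varepsilon_k}\rightharpoonup x$. The function $\operatorname{Err}$ is convex and continuous, so $\operatorname{Err}(x)\le0$. By (4.4), $\|x\|\le\|p\|$. Lemma 2.1 gives $x\in\Gamma$, and hence $x=p$. The outputs are bounded, so $x_\varepsilon\rightharpoonup p$. Since $\limsup\|x_\varepsilon\|\le\|p\|$, the convergence is strong. □

For comparison, call $A$ a *saddle operator* if $C=C'\times C''$ in a known orthogonal decomposition and $A=(\nabla_u\psi,-\nabla_v\psi)$ for a differentiable convex–concave function $\psi(u,v)$. Gradients of convex functions are included.

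**Proposition 4.4.** *Let Assumption 3.1 hold, with $C$ and $Q$ contained in the unit balls and with $A,f$ saddle operators of type $(\nu,0)$. Then an $\varepsilon$-solution can be found with $O(\varepsilon^{-2/(1+\nu)})$ evaluations.*

*Proof.* For $x=(u,v)$ and $x'=(u',v')$ in $C$, let $\Phi_A(x,x')=\psi(u,v')-\psi(u',v)$ be the Nikaidô–Isoda function [13]. It is convex–concave and satisfies $\Phi_A(x,x')\ge\langle Ax',x-x'\rangle$ and $\Phi_A(p,x')\le0$. Define $\Phi_f$ likewise. On $(C\times Q)\times(C\times Q\times\mathbb B_1)$, consider
$$\mathcal L(x,y;x',y',\zeta)=\Phi_A(x,x')+\Phi_f(y,y')+\langle\zeta,Tx-y\rangle .$$
Its saddle operator is $\nu$-Hölder with an absolute constant, and one value costs two evaluations each of $A$ and $f$. Divide it by that constant and apply Lemma 2.2 with $b^{1+\nu}=\varepsilon$ and $k=\lceil b^{-2}\rceil$. By convexity and concavity, the average $(\bar x,\bar y;\bar\omega)$ of the points $u_i$ satisfies
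$$\sup_\omega\mathcal L(\bar x,\bar y;\omega)\le\mathcal L(p,Tp;\bar\omega)+O(\varepsilon)\le O(\varepsilon).$$
Thus $G_A(\bar x)+G_f(\bar y)+\|T\bar x-\bar y\|=O(\varepsilon)$. The three terms are nonnegative and $G_f$ is $1$-Lipschitz, so $\operatorname{Err}(\bar x)=O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

## 5. Worst-case examples

In this section we show that both evaluation counts in Theorem 4.3 have optimal order. An *algorithm* is any measurable, possibly randomized, rule that chooses evaluation points and an output from the values already seen. It knows $C$, $Q$ and $T$ completely, may evaluate the operators anywhere in the space, and is charged for nothing else.

Our examples have two parts. The first is a chain that reveals one direction per evaluation. It is a co-coercive variant of the subgradient of Nemirovski and Yudin's maximum function [10], and we hide it by a random rotation as in [1,22]. The second part turns ignorance of the end of the chain into a large gap on a known hyperplane. Below, $\Delta$ denotes the difference between the values of a quantity at two points.

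Let $m$ be even and $b=m^{-1/2}$. For $q\in\mathbb R^m$, define
$$g_0=b+\min_iq_i,\qquad g_j=\min\{g_{j-1},q_j\},\qquad\lambda_j(q)=\frac{g_{j-1}-g_j}b\quad(1\le j\le m).$$

**Lemma 5.1.** *The map $\lambda:\mathbb R^m\to\mathbb R^m$ has the following properties.*

(i) *Its coordinates are nonnegative and sum to $1$. If $q_j\ge q_k$ for all $j>k$, then $\lambda_j(q)=0$ for all $j>k$.*

(ii) *$-\langle\Delta\lambda,\Delta q\rangle\ge\frac b2\|\Delta\lambda\|^2$. In particular, $\|\Delta\lambda\|\le\min\{\sqrt2,\,2\|\Delta q\|/b\}$.*

(iii) *There is a point $q^*$ with $\lambda(q^*)=4bq^*$, $\|q^*\|^2\le\frac5{16}$ and $\sqrt{2/m}\sum_{j>m/2}q_j^*>\frac1{24}$.*

*Proof.* Part (i) follows from the definition, since $g_m=g_0-b$.

(ii) We have $\lambda_j\ge0$, $q_j-g_j\ge0$ and $\lambda_j(q_j-g_j)=0$. Hence $\Delta\lambda_j(\Delta q_j-\Delta g_j)\le0$. Using $g_j=g_0-b\sum_{i\le j}\lambda_i$ and $\sum_j\Delta\lambda_j=0$, we get
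$$\langle\Delta\lambda,\Delta q\rangle\le\sum_j\Delta\lambda_j\Delta g_j=-b\sum_{i\le j}\Delta\lambda_i\Delta\lambda_j=-\frac b2\|\Delta\lambda\|^2 .$$

(iii) Put $\rho=(1+4/m)^{-1}$, $\alpha=b/(1-\rho^m)$ and $q_j^*=\alpha\rho^j$. Then $g_j=\alpha\rho^j$ for $0\le j\le m$, which gives $\lambda(q^*)=4bq^*$. Thus $\sum_jq_j^*=1/(4b)$. Since $\rho^m\le1/5$, we have $\|q^*\|^2\le\alpha/(4b)\le5/16$. The second half of $\sum_jq_j^*$ is $\rho^{m/2}\ge e^{-2}$ times the first half. So the last quantity in (iii) is at least $\sqrt2/(4+4e^2)>1/24$. □

We now construct the operator. Fix $(\nu,\theta)$ and $N\ge1$, and put
$$m=2(N+1),\quad\mu=b^{1+\nu},\quad\eta=\mu^{1/(2-\theta)}=m^{-1/\kappa},\quad s=\eta^\theta,\quad\delta=\eta^{1-\theta}.$$
Then
$$s\delta=\eta,\qquad s\delta^2=\mu,\qquad\mu\le\eta\le s\le1.\tag{5.1}$$
Let $v_0,\dots,v_m$ be orthonormal in $\mathbb R^d$. Write $Vq=\sum_{j=1}^mq_jv_j$ and $v=-\sqrt{2/m}\sum_{j>m/2}v_j$.

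We shall choose $\tau>0$ sufficiently small, and then $d$ sufficiently large. The constants in $O(\tau)$ depend only on $m$, and not on $d$ or the vectors $v_j$. Define $\pi:\mathbb R^d\to\mathbb R^m$ and $B:\mathbb R^d\to\mathbb R^d$ by
$$\pi(x)_j=\langle v_j,x\rangle+2j\tau\|x\|,\qquad Bx=4\mu x-b^\nu V\lambda(\pi(x)).$$
The map $\pi-V^*$ is $O(\tau)$-Lipschitz. Writing $\lambda$ for $\lambda(\pi(x))$, we obtain from Lemma 5.1(ii) that
$$\langle\Delta B,\Delta x\rangle\ge\tfrac\mu2\|\Delta\lambda\|^2+(4\mu-O(\tau))\|\Delta x\|^2.\tag{5.2}$$
Thus $B$ is strongly monotone and Lipschitz, so it has a unique zero $x^*$. This zero lies in the range of $V$, and its coordinates $V^*x^*$ do not depend on the vectors $v_j$. By Lemma 5.1(iii), $\|BVq^*\|=O(\tau)$. Hence $\|x^*-Vq^*\|=O(\tau)$, and for small $\tau$,
$$\|x^*\|\le0.6,\qquad-\langle v,x^*\rangle\ge\tfrac1{24}.\tag{5.3}$$

Finally, put
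$$r(x)=\max\{\langle v_0,x\rangle-\tau\|x\|,0\},\qquad\xi(x)=\langle v,x-x^*\rangle,$$
and define $F$ on $\mathbb R^d\times\mathbb R$ by
$$F(x,y)=\Big(Bx+r(x)\big[(s+\eta)v_0+2\eta v\big],\ \ sy+2s\,r(x)+2\eta\,\xi(x)\Big).\tag{5.4}$$
Note that $F(x^*,0)=0$. An algorithm will see only points where $r=0$, but the supremum defining the gap also sees points where $r>0$.

**Lemma 5.2.** *For small $\tau$, the operator $F/130$ has type $(\nu,\theta)$ on the whole space. If $\nu=1$, it is globally $1$-Lipschitz. If $\theta=\frac12$, it is globally co-coercive with constant $1$.*

*Proof.* Write $w=(x,y)$ and $\zeta=\Delta y+\Delta r+\delta\Delta\xi$. The function $\max\{\cdot,0\}$ is nondecreasing and $1$-Lipschitz, so
$$|\Delta r|\le2\|\Delta x\|,\qquad\Delta r\,\langle v_0,\Delta x\rangle\ge(\Delta r)^2-2\tau\|\Delta x\|^2 .$$
By (5.1),
$$s(\Delta y)^2+s(\Delta r)^2+2s\Delta r\Delta y+2\eta\Delta\xi\Delta y+2\eta\Delta r\Delta\xi=s\zeta^2-\mu(\Delta\xi)^2 .$$
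Combine these facts with (5.2) and $|\Delta\xi|\le\|\Delta x\|$. For small $\tau$, we get
$$S:=\langle\Delta F,\Delta w\rangle\ge\tfrac\mu2\|\Delta\lambda\|^2+s\zeta^2+\eta(\Delta r)^2+2\mu\|\Delta x\|^2.\tag{5.5}$$
In particular, $F$ is monotone. The last coordinate of $\Delta F$ equals $s\zeta+s\Delta r+\eta\Delta\xi$. Therefore
$$\|\Delta F\|\le b^\nu\|\Delta\lambda\|+s|\zeta|+5s|\Delta r|+5\eta\|\Delta x\|.\tag{5.6}$$

We compare (5.5) and (5.6) term by term. The coefficients satisfy
$$b^\nu\le\mu^\theta,\qquad s\le s^\theta,\qquad s=\eta^\theta,\qquad\eta\le\mu^\theta,$$
where the first inequality uses $\theta\le\nu/(1+\nu)$. For two points of $\mathbb B_2$, each of $\|\Delta\lambda\|,|\zeta|,|\Delta r|,\|\Delta x\|$ is at most $10$. Since $t\le10t^{2\theta}$ on $[0,10]$, it follows that
$$\|\Delta F\|\le10(2^\theta+1+5+5)S^\theta\le130S^\theta.$$
If $\theta=\frac12$, this argument needs no restriction to $\mathbb B_2$.

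For small $\tau$ the map $\pi$ is $2$-Lipschitz, so Lemma 5.1(ii) gives $b^\nu\|\Delta\lambda\|\le4\|\Delta x\|^\nu$. Also, $|\zeta|\le4\|\Delta w\|$. Hence, on the whole space,
$$\|\Delta F\|\le4\|\Delta w\|^\nu+19\|\Delta w\|.$$
This proves the assertion for $\nu=1$. On $\mathbb B_2$, the right side is at most $80\|\Delta w\|^\nu$. Comparison with the zero $(x^*,0)$ gives $\|Fw\|\le69$ there. □

**Lemma 5.3.** *Let $v_0,\dots,v_m$ be the first $m+1$ columns of a uniformly random orthogonal $d\times d$ matrix $U$. Suppose that an algorithm evaluates $F$ at $(x_k,y_k)$, $1\le k\le N$, and outputs $(x_{N+1},y_{N+1})$. If $d$ is sufficiently large in terms of $N$ and $\tau$, then with probability at least $9/10$,*
$$|\langle v_j,x_k\rangle|\le\tau\|x_k\|\qquad\text{for }1\le k\le N+1\text{ and }j\in\{0\}\cup\{k,\dots,m\}.\tag{5.7}$$

*Proof.* Condition on the random seed of the algorithm. If $x_k$ satisfies (5.7), then $r(x_k)=0$ and $\pi(x_k)_j\ge\pi(x_k)_k$ for $j>k$. By Lemma 5.1(i), $F(x_k,y_k)$ then equals
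$$\Big(4\mu x_k-b^\nu\sum_{j\le k}\lambda_j(\pi(x_k))v_j,\ \ sy_k+2\eta\,\xi(x_k)\Big).\tag{5.8}$$
Consider the modified run in which the $k$th answer is always (5.8). It suffices to prove (5.7) for this run, because on that event the two runs coincide by induction.

The answer (5.8) is determined by the query, by $v_1,\dots,v_k$ and by $U^*x_k$. Recursively, let
$$X_k=\operatorname{span}\{v_1,\dots,v_{k-1},u_1,\dots,u_{k-1}\},$$
and choose, by a fixed measurable rule, a unit vector $u_k\perp X_k$ with $x_k\in X_k+\mathbb Ru_k$. Then $x_k$ and $u_k$ are determined by the observations $U^*u_i$ and $v_i$, $1\le i<k$.

Each observation prescribes $U^*$ or $U$ on one vector that is determined by the earlier observations. By induction and invariance of the uniform measure, $U$ is conditionally uniform among the orthogonal matrices with the observed restriction $U^*|_{X_k}$. Thus $U^*u_k$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2N$. It follows that
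$$\beta^2:=\sum_{k=1}^{N+1}\sum_{j=0}^m\langle v_j,u_k\rangle^2\qquad\text{satisfies}\qquad\mathbb E\beta^2\le\frac{(N+1)(m+1)}{d-2N}.$$
For large $d$, Markov's inequality gives $\beta\le\tau/2$ with probability at least $9/10$.

On this event, write $x_k=a+u$ with $a\in\operatorname{span}\{v_1,\dots,v_{k-1}\}$ and $u\in\operatorname{span}\{u_1,\dots,u_k\}$. The $u_i$ are orthonormal, so the projection of $u$ onto $\operatorname{span}\{v_0,\dots,v_m\}$ has norm at most $\beta\|u\|$. Hence $\|x_k\|\ge\sqrt{1-\beta^2}\,\|u\|\ge\|u\|/2$. For $j$ as in (5.7), we conclude that $|\langle v_j,x_k\rangle|=|\langle v_j,u\rangle|\le\beta\|u\|\le\tau\|x_k\|$. □

We now prove the lower bound in (1.4).

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $0\le\nu\le1$, $0\le\theta\le\nu/(1+\nu)$ and $N\ge1$. For all sufficiently large $d$, take*
$$H_1=\mathbb R^d\times\mathbb R,\quad H_2=\mathbb R,\quad T(x,y)=y,\quad Q=\{0\},\quad f=0,$$
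*and let $C$ be either $\mathbb B_1$ or $H_1$. For every algorithm making at most $N$ evaluations of $A$, there is an operator $A$ of type $(\nu,\theta)$ satisfying Assumption 3.1 such that, with probability at least $9/10$, the output is not a $cN^{-1/\kappa(\nu,\theta)}$-solution.*

*The same bound holds for evaluations of $f$, with $H_1=\mathbb R^d$, $H_2=\mathbb R^d\times\mathbb R$, $Tx=(x,0)$, $A=0$, and $C,Q$ the unit balls or the whole spaces.*

*Proof.* Take $A=F/130$. By Lemma 5.2 and (5.3), Assumption 3.1 holds, with $(x^*,0)\in\Gamma$. By Lemma 5.3 and Fubini's theorem, we can fix $v_0,\dots,v_m$ so that (5.7) has probability at least $9/10$.

On this event, let $\bar w=(\bar x,\bar y)$ be the output. We may assume that $\bar w\in\mathbb B_2$. If $|\bar y|>\eta/48$, then $d(T\bar w,Q)>\eta/48$. Suppose therefore that $|\bar y|\le\eta/48$. Since $N+1=m/2$, (5.7) gives
$$\langle v_0,\bar x\rangle=O(\tau),\qquad\langle v,\bar x\rangle=O(\tau).$$

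We test the gap at
$$w=(x^*+av_0,\,-a)\in\mathbb B_1,\qquad a=\tfrac1{120}.$$
At this point $\xi=0$, $r=a+O(\tau)$ and $B(x^*+av_0)=4\mu av_0+O(\tau)$. Therefore
$$Fw=a\big((4\mu+s+\eta)v_0+2\eta v,\ s\big)+O(\tau).$$
Using (5.1) and (5.3), and noting that the two terms $\pm sa$ cancel, we obtain
$$\begin{aligned}\langle Fw,\bar w-w\rangle&=a\big[-(4\mu+s+\eta)a-2\eta\langle v,x^*\rangle+s(\bar y+a)\big]+O(\tau)\\&\ge a\Big[\frac\eta{12}-5\eta a-|\bar y|\Big]-O(\tau)\ \ge\ \frac\eta{5760}-O(\tau).\end{aligned}$$
For small $\tau$, this exceeds $\eta/6000$. In both cases, then, $\operatorname{Err}(\bar w)>\eta/(130\cdot6000)$. Since $\eta=m^{-1/\kappa}\ge N^{-1/\kappa}/4$, the first assertion follows.

For the second assertion, take $f=F/130$ and apply the same argument to $T\bar x=(\bar x,0)$. □

**Remark 5.5.** For one VIP, the optimal order is $\varepsilon^{-2/(1+\nu)}$ for every admissible $\theta$. The upper bound [8,20] follows from Lemma 2.2 on $C\cap\mathbb B_2$. For the lower bound, the proofs of Lemmas 5.2 and 5.3 apply to $B/130$ alone. On the event (5.7), an output $\bar x\in\mathbb B_2$ satisfies $\|\bar x-x^*\|\ge1/25$ by (5.3). At $u=(\bar x+x^*)/2$, inequality (5.2) gives
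$$\langle Bu,\bar x-u\rangle\ge\tfrac34\mu\|\bar x-x^*\|^2,$$
and $\mu$ has order $N^{-(1+\nu)/2}$.

**Remark 5.6.** The gain from co-coerciveness depends on the error measure. It does not extend to the residual used as a stopping criterion in [6]. Indeed, take $(\nu,\theta)=(1,0)$ and replace $r$ by $0$ in (5.4). Then $s=1$, $\eta=b$ and $\mu=b^2$, so (5.5) and (5.6) show that $F$ is co-coercive with an absolute constant. On the event (5.7), the last coordinate of $F$ gives $\|F\bar w\|+|\bar y|\ge2\eta\,\xi(\bar x)\ge b/13$ for an output $\bar w\in\mathbb B_2$. This has order $N^{-1/2}$.

## 6. Conclusion

For the error (2.2), the dimension-free cost of an operator of type $(\nu,\theta)$ in the SVIP has exact order $\varepsilon^{-(4-2\theta)/(1+\nu)}$, whatever the type of the other operator. In particular, passing from co-coercive to monotone Lipschitz operators raises the cost from $\varepsilon^{-3/2}$ to $\varepsilon^{-2}$. One explicit method attains these orders for both operators simultaneously, and its outputs converge strongly to the minimum-norm solution. The method uses the exponents and bounds on the problem constants. The lower bounds require a dimension that grows as $\varepsilon$ decreases, so they do not exclude faster methods in a fixed dimension.
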